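# Bounding Total Belief Change in Iterated Probabilistic Revision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give rules for revising a probability distribution under a stream of uncertain evidence, so that the total belief change is close to the least possible in hindsight. Change is measured by the Chan–Darwiche distance, the largest change in any conditional log-odds. Jeffrey's rule minimizes this distance in a single step, but we show that it can be exponentially far from optimal when iterated. We then present two rules with polynomial guarantees. The first accepts arbitrary convex constraints over $N$ worlds and comes within a factor $O(N\log N)$ of the optimum. The second accepts constraints on the expectations of $m$ given features and comes within a factor $O(m\log^2N)$. For evidence about $k$ given events, this yields a factor $O(k^3)$ for any number of worlds. The guarantees hold for every positive prior and for streams of any length. Finally, we show that no rule can guarantee a factor below $(m-1)/2$, so both rules are optimal up to powers of $\log N$.

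*Key words:* belief revision, soft evidence, Jeffrey's rule, Hilbert projective metric, convex body chasing

## 1 Introduction

We study in this paper whether the principle of minimal belief change can be maintained over a sequence of revisions. An agent starts with a distribution $Pr_0$. At each time $t$ it receives evidence and must adopt a distribution $Pr_t$ that agrees with it, without knowing what comes next. We construct rules which guarantee
$$\sum_t D(Pr_{t-1},Pr_t)\le R\cdot \mathrm{OPT}.$$
Here $D$ is the distance of Chan and Darwiche [6], and OPT is the least total change of an agent who knows all the evidence in advance. The factor $R$ depends neither on the prior nor on the number of revisions.

Chan and Darwiche asked which distribution one should adopt after uncertain evidence, and what can be guaranteed about the resulting change. They answered both questions for one piece of evidence on one partition. Jeffrey's rule [11] minimizes their distance, just as it minimizes KL-divergence [9]. We address the same two questions for any number of pieces of evidence. These may conflict with each other, and may constrain conditional probabilities or expectations.

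On the negative side, we show that one-step optimality does not survive iteration. Over $T$ steps, the worst-case factor of Jeffrey's rule is exactly $2^T-1$, and $2T$ worlds suffice to approach it. This happens even when all the evidence agrees with one distribution very close to the prior.

On the positive side, we first give a closed-form rule with $R=O(N\log N)$ for arbitrary convex evidence over $N$ worlds. Our main result then replaces $N$, which is usually exponential in the number of variables, by the number $m$ of features that the evidence is about. It gives $R=O(m\log^2N)$, against a lower bound of $(m-1)/2$.

The closest earlier work is on *convex body chasing*, introduced by Friedman and Linial [10], in which a point must follow a sequence of convex sets in a $d$-dimensional normed space. Bubeck, Lee, Li and Sellke [5] obtained a finite factor in every dimension. Argue et al. [1] and Sellke [14] obtained linear factors, and Christianson [7] showed that a linear factor is necessary in every norm. These results do not settle our problem, because $D$ comes from a norm on log-probabilities, whereas evidence is convex in the probabilities themselves. To our knowledge, no finite factor was previously known for it. From this literature, starting with [4], we borrow the idea of averaging the gradient of a support function and integrating by parts.

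All proofs are collected in Appendix A.

## 2 Total belief change

We fix a set of $N\ge2$ worlds $w$. Inequalities between vectors are read coordinatewise, and a vector is *positive* if all its coordinates are.

**Definition 2.1** (Chan and Darwiche [6]) *The distance between positive vectors $x$ and $y$ is*
$$D(x,y)=\ln\max_w\frac{y(w)}{x(w)}-\ln\min_w\frac{y(w)}{x(w)}.$$

This is also known as Hilbert's projective metric [2]. It is symmetric, satisfies the triangle inequality, and is unchanged when either vector is rescaled. For distributions with odds functions $O$ and $O'$, Theorem 2.2 of [6] gives
$$D(Pr,Pr')=\max_{\alpha,\beta}\,|\ln O'(\alpha\mid\beta)-\ln O(\alpha\mid\beta)|,\tag{1}$$
where $\alpha,\beta$ range over events for which the odds are finite and nonzero.

**Definition 2.2** *A piece of evidence is a closed convex set $S$ of distributions that contains a positive distribution.*

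Examples are Jeffrey's constraints $Pr(\gamma_i)=q_i$ on a partition, bounds such as $Pr(\alpha\mid\beta)\ge q$, and bounds on expectations. Hard evidence is excluded because it forces an infinite distance.

**Definition 2.3** *A revision rule maps a positive prior $Pr_0$ and evidence $S_1,\dots,S_t$ to a positive distribution $Pr_t\in S_t$. Given $S_1,\dots,S_T$, let*
$$\mathrm{OPT}=\inf\sum_{t=1}^TD(Q_{t-1},Q_t),$$
*where $Q_0=Pr_0$ and each $Q_t\in S_t$ is positive. The rule is $R$-competitive if $\sum_{t=1}^TD(Pr_{t-1},Pr_t)\le R\cdot\mathrm{OPT}$ for every prior, every $T$ and every evidence sequence.*

By Equation 1, the total change is the largest log-odds movement that an observer can accumulate by watching one query at each step. As with Jeffrey's rule, new evidence may override old evidence. If consistent evidence is to be retained, one takes each $S_t$ to be the intersection of all pieces received so far.

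## 3 Comparisons with existing approaches

### 3.1 Jeffrey's rule

Given new probabilities $q_i$ for the cells $\gamma_i$ of a partition, Jeffrey's rule multiplies the probability of each world in $\gamma_i$ by $q_i/Pr(\gamma_i)$. The next example shows that each such step can double an error in the prior.

**Example 3.1** *Take worlds $a_1,b_1,\dots,a_T,b_T$, and numbers $\epsilon,\eta>0$. Define $Q$ and $Pr_0$ by*
$$Q(a_j)=Q(b_j)\propto\epsilon^j,\qquad Pr_0(a_j)=\frac{e^{\eta}Q(a_j)}{\cosh\eta},\qquad Pr_0(b_j)=\frac{e^{-\eta}Q(b_j)}{\cosh\eta}.$$
*The evidence at time $t$ reports the probabilities under $Q$ of the cells*
$$\{a_t\}\cup\{b_j:j>t\},\qquad\{b_t\}\cup\{a_j:j>t\},\qquad\{a_j,b_j:j<t\},$$
*where the last cell is omitted when empty. Moving to $Q$ satisfies every report, so $\mathrm{OPT}\le2\eta$.*

*Let $T=10$ and $\eta=.01$, and let $\epsilon$ be small. The odds of $a_{10}$ against $b_{10}$ start at $1.02$. Nine applications of Jeffrey's rule raise them to about $28{,}000$, and the tenth returns them to $1$.*

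**Theorem 3.1** *Over $T$ revisions, the total change under Jeffrey's rule is at most $(2^T-1)\,\mathrm{OPT}$. No smaller factor is valid, even with $2T$ worlds and jointly consistent evidence.*

The upper bound holds for any rule that minimizes $D$ at each step. Among such rules, Jeffrey's therefore has the worst possible factor.

### 3.2 KL-divergence and norms

If change is measured by KL-divergence, no rule is competitive. Take two worlds, a uniform prior, and $T-1$ vacuous pieces of evidence, followed by either $Pr(w_1)=1/4$ or $Pr(w_1)=3/4$. For one of the two endings, the rule pays at least a fixed constant in the last step. An agent who knows the ending takes $T$ equal steps and pays $O(1/T)$.

If change is measured by a norm on probabilities, Sellke's theorem [14] gives an $(N-1)$-competitive rule, but this does not control the odds of unlikely events. Within distance $\Delta$ of the prior one can approximate $D$ by a weighted norm. The distortion grows exponentially with $\Delta$, however, so no uniform factor follows. Passing to logarithms does not help either, since even $Pr(w_1)+Pr(w_2)=Pr(w_3)$ is not a convex constraint on log-probabilities.

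### 3.3 A limit on all rules

The following adapts the usual hypercube lower bound for chasing [10].

**Theorem 3.2** *Let $1\le k<N$. There are $k$ events such that no rule is $R$-competitive for $R<k/2$, even if each piece of evidence merely specifies the probability of one of them. This also holds in expectation for randomized rules.*

## 4 A revision rule for arbitrary evidence

Since $D$ ignores normalization, any sequence of beliefs can be rescaled so that the weight of each world only decreases. A change of size $d$ then shrinks each weight by a factor of at most $e^d$. The benefit of this rescaling is that the decreasing sequences that agree with the evidence form a convex set.

**Definition 4.1** *Let $C_t$ be the cone of nonnegative multiples of members of $S_t$. The reachable sets are $K_0=\{y:0\le y\le Pr_0\}$ and*
$$K_t=\{y\ge0:\ y\le y'\text{ for some }y'\in K_{t-1}\cap C_t\}.$$
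*Their support functions are $h_t(u)=\max_{y\in K_t}\langle u,y\rangle$.*

**Theorem 4.1** *The reachable sets have three properties:*

1. *They are compact and convex, and $K_t\subseteq K_{t-1}$.*
2. *If $t\ge1$ and $u$ is positive, every maximizer of $\langle u,\cdot\rangle$ over $K_t$ lies in $C_t$.*
3. *$K_T\supseteq e^{-\mathrm{OPT}}K_0$.*

Conflicting evidence thus produces nested sets, which can shrink only as fast as the optimum grows. Our first rule selects a point from them by an integral.

**Definition 4.2** *Let $\ell=\lceil\ln N\rceil$. The integral rule sets*
$$Pr_t(w)\ \propto\ \int_{(0,\infty)^N}\frac{e^{-h_t(u)}}{u(w)}\prod_vu(v)^\ell\,du.$$

At $t=0$ the integral factors over the worlds and returns the prior.

**Theorem 4.2** *The integral rule satisfies $Pr_t\in S_t$ for all $t\ge1$, and it is $15N(\ln N+2)$-competitive.*

By Theorem 3.2 with $k=N-1$, this is optimal up to a factor $O(\log N)$.

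### 4.1 Sensitivity to the prior

In Example 3.1, an agent who starts at $Q$ never moves. Jeffrey's rule can therefore multiply the distance between two priors by nearly $2^{N/2-1}$. The integral rule is much less sensitive.

**Theorem 4.3** *If the integral rule is applied to priors $Pr_0$ and $Pr'_0$ with the same evidence, then for every $t$,*
$$D(Pr_t,Pr'_t)\le N(\ln N+2)\,D(Pr_0,Pr'_0).$$

### 4.2 Other state spaces

Let $\Lambda\subset\mathbb R^N$ be a closed convex cone that has nonempty interior and contains no line. Write $x\le y$ when $y-x\in\Lambda$. Hilbert's metric on the interior of $\Lambda$ is
$$D(x,y)=\ln\min\{\mu/\lambda:\ \lambda x\le y\le\mu x,\ \lambda>0\}.$$
Evidence is now a closed convex subcone $C_t$ that meets the interior. For example, the positive semidefinite cone describes the revision of quantum states.

**Theorem 4.4** *For every such cone there is an $N(N-1)$-competitive revision rule.*

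## 5 Revision with a limited number of features

Evidence usually concerns far fewer quantities than there are worlds.

**Definition 5.1** *Let $\phi(w)\in\mathbb R^m$ list the values at $w$ of $m$ linearly independent functions, called features, the first of which is the constant $1$. Put $Ay=\sum_wy(w)\phi(w)$. Evidence $S$ is about $\phi$ if membership of $Pr$ in $S$ depends only on the vector of expectations $A\,Pr$.*

This does not reduce the problem to $m$ dimensions. The cost of moving an expectation depends on the whole distribution, and the hindsight optimum may adjust all $N$ probabilities to prepare for later evidence. Our main result shows that this extra freedom gains it little.

**Theorem 5.1** *For any $m$ features over $N$ worlds, there is a deterministic rule that is $O(m\log^2N)$-competitive for all evidence about these features. The implied constant is absolute.*

Theorem 3.2 with $k=m-1$ shows that the linear dependence on $m$ is necessary.

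### 5.1 The rule

The rule chooses a vector of expectations by averaging maximizers over $K_t$. It then realizes these expectations by a small correction to a reference vector, which it replaces from time to time.

Write $|\cdot|$ for the Euclidean norm, and let $\xi$ be a standard Gaussian vector in $\mathbb R^m$. Set
$$\delta=\frac1{24N^3},\qquad L=1+\sqrt{2\ln(1/\delta)}.$$
For an invertible $m\times m$ matrix $B$, define
$$u_{B,\xi}(w)=L|B\phi(w)|+\langle\xi,B\phi(w)\rangle,$$
$$F_t(B,\xi)=h_t(u_{B,\xi}),\qquad G_t(B)=\mathbb E\,F_t(B,\xi)-L\ln|\det B|.$$
The minimum of $G_t$ will serve as a potential, and its optimality condition will supply the correction. Choosing coordinates by such a determinant problem is in the spirit of Lewis's change of density [12].

**Lemma 5.1** *For each time $s$, the function $G_s$ attains its minimum. If $B$ is a minimizer, then*
$$\sum_wy(w)|B\phi(w)|\le m\quad\text{for all }y\in K_s.\tag{2}$$
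*Moreover, there is a measurable map $\xi\mapsto y_\xi\in K_s$, with $y_\xi$ maximizing $\langle u_{B,\xi},\cdot\rangle$ for almost every $\xi$, such that*
$$\sum_wB\phi(w)\,c_w^{\mathsf T}=I,\quad\text{where }\ c_w=\mathbb E\left[y_\xi(w)\left(\frac{B\phi(w)}{|B\phi(w)|}+\frac\xi L\right)\right].\tag{3}$$

To keep replacements cheap, we add to each reference vector a small multiple of a slowly changing vector $\zeta_t$. It is defined by
$$z_t(w)=\max_{y\in K_t}y(w),\qquad M_t=\sum_wz_t(w)^2\phi(w)\phi(w)^{\mathsf T},$$
$$\zeta_t(w)=\min\left\{Pr_0(w),\ |M_t^{-1/2}\phi(w)|^{-1}\right\}.$$

**Definition 5.2** *The feature rule works in phases, the first of which starts at time $0$. When a phase starts at time $s$, take $B$, $y_\xi$ and $c_w$ from Lemma 5.1. Let $U$ be the set of unit vectors in the directions of the $B\phi(w)$ and of the nonzero $c_w$. Define a cutoff function and a reference vector by*
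$$\chi(\xi)=\min\Big\{1,\big(L-\max_{v\in U}|\langle\xi,v\rangle|\big)^+\Big\},\qquad r=\begin{cases}(\mathbb E\chi)\,Pr_0&\text{if }s=0,\\ \mathbb E\,y_\xi+\delta\zeta_s&\text{if }s>0.\end{cases}$$
*The phase lasts while $G_s(B)-G_t(B)\le1/(8(L+1))$. The first time at which this fails starts a new phase. At each time $t$ of the phase, put*
$$p_t=\mathbb E\big[\chi(\xi)\nabla_\xi F_t(B,\xi)\big],\qquad x_t(w)=r(w)+\langle c_w,\ p_t-BAr\rangle,$$
*and let $Pr_t\propto x_t$.*

We will show that this rule proves Theorem 5.1, with the factor
$$R=m\left[1+8L(L+1)\left(1+2\ln\frac6\delta\right)\right].\tag{4}$$

### 5.2 Evidence about events

**Corollary 5.1** *Suppose that all evidence consists of constraints on the probabilities of $k$ given events. Then there is an $O(k\min\{k,\log N\}^2)$-competitive rule, so the factor is $O(k^3)$ for any number of worlds. If the events become known only as the evidence mentions them, there is an $O(k^4)$-competitive rule.*

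**Example 5.1** *Let the prior come from a belief network with $n$ binary variables, each having at most $d$ parents. Suppose that we receive soft evidence on variables, and bounds on conditional probabilities $Pr(x\mid\mathbf u)$ of variables given their parents. All of this is linear in the marginals of the families, so $m\le n2^{d+1}$ and $N=2^n$. Theorem 5.1 gives the factor $O(2^dn^3)$, whatever the treewidth, the parameters or the number of revisions. Neither the revised distributions nor the hindsight optimum are required to factor according to the network.*

## 6 Conclusion

We showed that minimal belief change can be maintained over an unlimited stream of evidence, up to a factor that is linear in the number of features and polylogarithmic in the number of worlds. The linear term is unavoidable, whereas Jeffrey's rule can lose an exponential factor. We do not know whether the logarithms can be removed. Our rules also work with an explicit list of worlds, and we make no claim that they can be computed efficiently from a factored representation.

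## References

[1] C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang. Chasing Convex Bodies with Linear Competitive Ratio. In *Proceedings of SODA*, 2020.

[2] G. Birkhoff. Extensions of Jentzsch's Theorem. *Transactions of the American Mathematical Society*, volume 85, pages 219-227, 1957.

[3] C. Borell. Complements of Lyapunov's Inequality. *Mathematische Annalen*, volume 205, pages 323-331, 1973.

[4] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing Nested Convex Bodies Nearly Optimally. In *Proceedings of SODA*, 2020.

[5] S. Bubeck, Y. T. Lee, Y. Li and M. Sellke. Competitively Chasing Convex Bodies. In *Proceedings of STOC*, 2019.

[6] H. Chan and A. Darwiche. A Distance Measure for Bounding Probabilistic Belief Change. *International Journal of Approximate Reasoning*, volume 38, pages 149-174, 2005.

[7] N. Christianson. A Linear Lower Bound for Convex Body Chasing in Every Norm. arXiv:2610.32670, 2026.

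[8] J. M. Danskin. The Theory of Max-Min, with Applications. *SIAM Journal on Applied Mathematics*, volume 14, pages 641-664, 1966.

[9] P. Diaconis and S. L. Zabell. Updating Subjective Probability. *Journal of the American Statistical Association*, volume 77, pages 822-830, 1982.

[10] J. Friedman and N. Linial. On Convex Body Chasing. *Discrete and Computational Geometry*, volume 9, pages 293-321, 1993.

[11] R. C. Jeffrey. *The Logic of Decision.* McGraw-Hill, New York, 1965.

[12] D. R. Lewis. Finite Dimensional Subspaces of $L_p$. *Studia Mathematica*, volume 63, pages 207-212, 1978.

[13] A. Prékopa. On Logarithmic Concave Measures and Functions. *Acta Scientiarum Mathematicarum (Szeged)*, volume 34, pages 335-343, 1973.

[14] M. Sellke. Chasing Convex Bodies Optimally. In *Proceedings of SODA*, 2020.

[15] E. B. Vinberg. The Theory of Convex Homogeneous Cones. *Transactions of the Moscow Mathematical Society*, volume 12, pages 340-403, 1963.

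## A Proofs

**Proof of Theorem 3.1** Let $V_t$ be the total change of Jeffrey's rule up to time $t$. Let $Q_1,\dots,Q_T$ be any feasible sequence, with total change $V$. By Theorem 5.2 of [6], $Pr_t$ is a member of $S_t$ nearest to $Pr_{t-1}$. Hence
$$D(Pr_{t-1},Pr_t)\le D(Pr_{t-1},Pr_0)+D(Pr_0,Q_t)\le V_{t-1}+V.$$
Thus $V_t\le2V_{t-1}+V$, which gives $V_T\le(2^T-1)V$.

For the lower bound, take Example 3.1 and put $\rho_t=Pr_t/Q$. Let $\epsilon\to0$ with $T$ and $\eta$ fixed. We claim that, for $t\ge1$,
$$\rho_t(a_j),\ \rho_t(b_j)\to1\quad(j\le t),\qquad\rho_t(a_j)\to e^{2^t\eta},\quad\rho_t(b_j)\to e^{-2^t\eta}\quad(j>t).$$
Step $t$ divides $\rho_{t-1}$ on each cell by its $Q$-weighted average over that cell. In the limit, all the weight of the first cell is on $a_t$, and all the weight of the second is on $b_t$. On the third cell, the average tends to $1$ by induction.

It follows that $\rho_t\to1$ on worlds with index $j\le t$. For $j>t$, the limit of $\rho_t(a_j)$ is that of $\rho_{t-1}(a_j)/\rho_{t-1}(b_t)$. This is $e^{2^t\eta}$, directly for $t=1$ and by induction afterwards. The case of $b_j$ is symmetric, and the claim follows.

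The change at step $t$ therefore tends to $2^t\eta$. The total tends to $(2^T-1)\,2\eta$, while $\mathrm{OPT}\le2\eta$. □

**Proof of Theorem 3.2** Give each of the worlds $w_1,\dots,w_k$ prior probability $1/(2k)$, and spread the remaining half over the other worlds. At time $t\le k$, require $Pr(w_t)=(1\pm\frac12)/(2k)$, with independent fair signs.

All $k$ requirements can be met at once by rescaling the other worlds. This multiplies every probability by a number in $[\frac12,\frac32]$, so $\mathrm{OPT}\le\ln3$. The two possible log-odds of $w_t$ at time $t$ differ by at least $\ln3$, and $Pr_{t-1}$ is independent of the $t$-th sign. By Equation 1, each step has expected cost at least $\frac12\ln3$. Some choice of signs therefore forces an expected total of at least $\frac k2\ln3$. □

**Proof of Theorem 4.1** Each $K_t$ is compact, convex and closed downwards among nonnegative vectors, by induction. Downward closure of $K_{t-1}$ gives $K_t\subseteq K_{t-1}$.

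If $y\in K_t$, then $y\le y'$ for some $y'\in K_{t-1}\cap C_t\subseteq K_t$. When $u$ is positive and $y$ is a maximizer, this forces $y=y'\in C_t$.

Finally, let $Q_1,\dots,Q_T$ be feasible, with total change $V$. Put $y_0=Pr_0$, and let $y_t$ be the largest multiple of $Q_t$ with $y_t\le y_{t-1}$. Then $y_t\in K_t$ by induction. The largest ratio $y_t(w)/y_{t-1}(w)$ is $1$, so the smallest is $e^{-D(Q_{t-1},Q_t)}$. Hence $y_T\ge e^{-V}Pr_0$, and $K_T\supseteq e^{-V}K_0$. Since $K_T$ is closed, we may let $V$ tend to OPT. □

**Proof of Theorem 4.2** Let $h$ be one of the functions $h_t$, or a convex combination of them. For $0\le j\le\ell$, define
$$I_j^w(h)=\int_{(0,\infty)^N}u(w)^{-j}e^{-h(u)}\prod_vu(v)^\ell\,du.$$
We write $I_0$ for $I_0^w$, which does not depend on $w$. These integrals are finite because $h(u)\ge\langle u,y\rangle$ for some positive $y$. They increase when $h$ decreases, and rescaling $u$ gives
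$$I_j^w(\lambda h)=\lambda^{-(N(\ell+1)-j)}I_j^w(h).\tag{5}$$
We first establish a moment bound.

**Lemma A.1** $I_\ell^w/I_0\le e^\ell\,(I_1^w/I_0)^\ell$.

Integrating out all coordinates other than $w$ gives $I_j^w=\int_0^\infty s^{\ell-j}f(s)\,ds$. The function $f$ is log-concave, since marginals of log-concave functions are log-concave [13]. For an integrable log-concave $f$ on $(0,\infty)$, the sequence $\mu_i=\frac1{i!}\int_0^\infty s^if(s)\,ds$, $i\ge0$, is log-concave [3]. Hence $\mu_0/\mu_\ell\le(\mu_{\ell-1}/\mu_\ell)^\ell$, which reads
$$\frac{I_\ell^w}{I_0}\le\frac{\ell^\ell}{\ell!}\left(\frac{I_1^w}{I_0}\right)^\ell.$$
The lemma follows from $\ell^\ell/\ell!\le e^\ell$.

We next show that $Pr_t\in S_t$. Integration by parts in $u(w)$ has no boundary terms because $\ell\ge1$, and it gives
$$\ell\,I_1^w(h_t)=\int\frac{\partial h_t}{\partial u(w)}\,e^{-h_t(u)}\prod_vu(v)^\ell\,du.$$
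For almost every $u$, the gradient $\nabla h_t(u)$ exists and is the maximizer of $\langle u,\cdot\rangle$ over $K_t$. It lies in $C_t$ by Theorem 4.1. As $C_t$ is a closed convex cone, it contains the vector $(I_1^w(h_t))_w$, and so $Pr_t\in S_t$.

To bound the change at time $t$, put $q=h_{t-1}-h_t\ge0$ and $h=h_{t-1}-\tau q$ for $\tau\in[0,1]$. Let $\mathbb E$ refer to the probability density proportional to $e^{-h(u)}\prod_vu(v)^\ell$. Fix $w$ and put $\rho=I_0/(I_1^w\,u(w))$. Then $\mathbb E\rho=1$, and $\mathbb E\rho^\ell\le e^\ell$ by Lemma A.1. Differentiating in $\tau$ gives
$$(\ln I_j^w)'=\frac{\mathbb E[q\rho^j]}{\mathbb E[\rho^j]}\ge0.$$
Since $\rho\le e^2+e^2(\rho/e^2)^\ell$ and $e^{-\ell}\le1/N$, we obtain
$$(\ln I_1^w)'\le e^2(\ln I_0)'+e^2e^{-\ell}(\ln I_\ell^w)'\le e^2\Phi',\qquad\text{where }\ \Phi=\ln I_0+\frac1N\sum_v\ln I_\ell^v.$$
Thus each $\ln I_1^w$ increases by an amount between $0$ and $e^2(\Phi(h_t)-\Phi(h_{t-1}))$. The latter quantity therefore bounds $D(Pr_{t-1},Pr_t)$. Summing over $t$, and using $h_T\ge e^{-\mathrm{OPT}}h_0$ with Equation 5, we get
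$$\sum_tD(Pr_{t-1},Pr_t)\le2e^2N(\ell+1)\,\mathrm{OPT}\le15N(\ln N+2)\,\mathrm{OPT}.\qquad\square$$

**Proof of Theorem 4.3** Rescaling the prior rescales every $K_t$ and leaves the output unchanged. With $d=D(Pr_0,Pr'_0)$, we may therefore assume $e^{-d}Pr_0\le Pr'_0\le Pr_0$. By induction, $e^{-d}K_t\subseteq K'_t\subseteq K_t$. Equation 5 then gives
$$I_1^w(h_t)\le I_1^w(h'_t)\le e^{N(\ell+1)d}\,I_1^w(h_t)$$
for every $w$, and the result follows. □

**Proof of Theorem 4.4** Let $\Lambda^*$ be the dual cone. Define $K_t$ as before, using the order of $\Lambda$. Theorem 4.1 and its proof remain valid, with "$u$ positive" meaning that $u$ is interior to $\Lambda^*$.

If $h$ is the support function of a compact convex subset of $\Lambda$ that meets the interior, put
$$\sigma(h)=\int_{\Lambda^*}\nabla h(u)\,e^{-h(u)}\,du.$$
For $v\in\Lambda^*$, dominated convergence gives
$$\langle v,\sigma(h)\rangle=\lim_{\eta\downarrow0}\frac1\eta\int_{\Lambda^*}\big(e^{-h(u)}-e^{-h(u+\eta v)}\big)\,du=\lim_{\eta\downarrow0}\frac1\eta\int_{\Lambda^*\setminus(\Lambda^*+\eta v)}e^{-h(u)}\,du.$$
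Hence $h'\le h$ on $\Lambda^*$ implies $\sigma(h')\ge\sigma(h)$. Also $\sigma(\lambda h)=\lambda^{1-N}\sigma(h)$.

For an interior point $y$ we have $\sigma(\langle\cdot,y\rangle)=f(y)\,y$, where $f(y)=\int_{\Lambda^*}e^{-\langle u,y\rangle}du$ is the characteristic function of the cone [15]. It is decreasing and homogeneous of degree $-N$. If $x\le y$ are interior points, the monotonicity of $\sigma$ gives $f(y)\,y\le f(x)\,x$. Therefore $D(x,y)\le\ln f(x)-\ln f(y)$.

The rule outputs $x_t=\sigma(h_t)$, which lies in $C_t$ by Theorem 4.1. The point $x_0$ is a multiple of the initial state, and
$$x_0\le x_1\le\dots\le x_T\le e^{(N-1)\mathrm{OPT}}x_0.$$
The total change is thus at most $\ln f(x_0)-\ln f(x_T)\le N(N-1)\,\mathrm{OPT}$. □

**Proof of Lemma 5.1** Since $\mathbb E\xi=0$, every $y\in K_s$ satisfies
$$\mathbb E\,F_s(B,\xi)\ge L\sum_wy(w)|B\phi(w)|.\tag{6}$$
The set $K_s$ contains a positive $y$, and the vectors $\phi(w)$ span $\mathbb R^m$. For this $y$, the right side is a norm of $B$. Hence the continuous function $G_s$ tends to infinity when $B$ becomes large or approaches a singular matrix, and so it attains its minimum.

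Let $B$ be a minimizer. Up to a constant, $G_s(\lambda B)$ equals $\lambda\,\mathbb EF_s(B,\xi)-Lm\ln\lambda$. This is smallest at $\lambda=1$, so $\mathbb EF_s(B,\xi)=Lm$. Inequality 6 now gives Inequality 2.

Write $\psi_w=B\phi(w)$, which is nonzero. For a matrix $X$ near $I$,
$$\mathbb E\,F_s(XB,\xi)=\max_{y_\bullet}\ \sum_w\Big(L|X\psi_w|\,\mathbb E[y_\xi(w)]+\big\langle\mathbb E[y_\xi(w)\,\xi],X\psi_w\big\rangle\Big),$$
where $y_\bullet$ ranges over measurable maps into $K_s$. The maximizing maps are exactly those that maximize pointwise almost everywhere. One such map selects the lexicographically least maximizer for each $\xi$.

The measurable maps into $K_s$ form a bounded closed convex subset of Gaussian $L^2$, which is therefore weakly compact. So the moments $(\mathbb E[y_\xi(w)],\mathbb E[y_\xi(w)\xi])_w$ range over a compact convex set of finite dimension. The objective is linear in these moments and smooth in $X$ near $I$.

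Danskin's theorem [8] states that a maximum of this kind has one-sided directional derivatives, each equal to the largest derivative of the objective among the maximizers. At $X=I$ in the direction $H$, this derivative is $L\max_{J\in\mathcal J}\operatorname{tr}(HJ)$. Here $\mathcal J$ is the compact convex set of matrices $\sum_w\psi_wc_w^{\mathsf T}$ that arise from maximizing maps.

The derivative of $L\ln|\det XB|$ in the same direction is $L\operatorname{tr}H$. Since $B$ is a minimizer,
$$\max_{J\in\mathcal J}\operatorname{tr}(HJ)\ge\operatorname{tr}H\quad\text{for every }H.$$
No hyperplane strictly separates $I$ from $\mathcal J$, so $I\in\mathcal J$. This is Equation 3. □

**Proof of Theorem 5.1** Put $g_t=\min_BG_t(B)$. We first establish two lemmas. One bounds two quantities in terms of OPT, and the other describes a single phase.

**Lemma A.2** *The sequence $g_t$ is nonincreasing, and $g_0-g_T\le Lm\,\mathrm{OPT}$. Moreover, $z_t\le\zeta_t$ for all $t$, and $\sum_tD(\zeta_{t-1},\zeta_t)\le m\,\mathrm{OPT}$.*

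Each $G_t(B)$ is nonincreasing in $t$ because $h_t$ is. With $\lambda=e^{-\mathrm{OPT}}$, Theorem 4.1 gives $h_T\ge\lambda h_0$. Hence, for every $B$,
$$G_T(B)\ge G_0(\lambda B)+Lm\ln\lambda\ge g_0-Lm\,\mathrm{OPT}.$$

The matrix $M_t$ is positive definite, and $M_t\succeq z_t(w)^2\phi(w)\phi(w)^{\mathsf T}$. This gives $z_t(w)|M_t^{-1/2}\phi(w)|\le1$. Together with $z_t\le Pr_0$, it shows that $z_t\le\zeta_t$. In particular, $\zeta_0=Pr_0$.

Since $M_t\preceq M_{t-1}$, the eigenvalues of $M_t^{-1}M_{t-1}$ are at least $1$. Each is therefore at most their product $\kappa_t=\det M_{t-1}/\det M_t$. Thus $M_{t-1}\preceq\kappa_tM_t$, and
$$\kappa_t^{-1/2}\zeta_{t-1}\le\zeta_t\le\zeta_{t-1}.$$
It follows that $\sum_tD(\zeta_{t-1},\zeta_t)\le\frac12\ln(\det M_0/\det M_T)$. This is at most $m\,\mathrm{OPT}$, because $z_T\ge\lambda z_0$. Lemma A.2 is proved.

**Lemma A.3** *Consider a phase that starts at time $s$ with matrix $B$. At every time $t$ of the phase, $x_t$ is positive and $D(x_t,\zeta_s)\le\ln(6/\delta)$. We have $x_0\propto Pr_0$, and $x_t\in C_t$ for $t\ge1$. If $t>s$, then*
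$$D(x_{t-1},x_t)\le8(L+1)\big(G_{t-1}(B)-G_t(B)\big).$$

Write $F_t(\xi)$ for $F_t(B,\xi)$. It is a maximum of affine functions of $\xi$ with slopes $BAy$, $y\in K_t$. So it is Lipschitz, and at almost every $\xi$ its gradient is $BAy$ for any maximizer $y$.

For a standard normal $Z$ and $b\ge0$, we use the bounds $\mathbb P(|Z|>b)\le e^{-b^2/2}$ and $\mathbb E(Z-b)^+\le e^{-b^2/2}$. As $U$ has at most $2N$ members, the first gives
$$\mathbb E[1-\chi]\le2Ne^{-(L-1)^2/2}=2N\delta.\tag{7}$$

*Step 1: the reference vector.* We claim that
$$\delta\zeta_s\le r\le2\zeta_s,\qquad|c_w|\le2r(w),\qquad|p_s-BAr|\le\tfrac18.\tag{8}$$

Suppose first that $s>0$. The first claim holds because $0\le y_\xi\le z_s\le\zeta_s$. For any unit vector $v$,
$$\mathbb E[y_\xi(w)\langle\xi,v\rangle]\le L\,\mathbb E[y_\xi(w)]+\zeta_s(w)\,\mathbb E(\langle\xi,v\rangle-L)^+\le L\,\mathbb E[y_\xi(w)]+\delta\zeta_s(w).$$
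Hence $|c_w|\le2\mathbb E[y_\xi(w)]+\delta\zeta_s(w)/L\le2r(w)$, which is the second claim.

For the third, we bound the operator norm of $BM_s^{1/2}$ by its Frobenius norm and apply Inequality 2:
$$\zeta_s(w)|B\phi(w)|\le\|BM_s^{1/2}\|\le\Big(\sum_{w'}z_s(w')^2|B\phi(w')|^2\Big)^{1/2}\le m\sqrt N.$$
Now $p_s-BAr=-\mathbb E[(1-\chi)BAy_\xi]-\delta BA\zeta_s$, and $|BAy_\xi|\le m$ by Inequality 2. Using Inequality 7 and $m\le N$, we get
$$|p_s-BAr|\le2N\delta m+\delta mN^{3/2}\le3\delta N^3=\tfrac18.$$

Suppose now that $s=0$. Then $\zeta_0=Pr_0$, $\mathbb E\chi\ge47/48$ and $L\ge4$. The first claim is immediate, and $|c_w|\le(1+1/L)Pr_0(w)\le2r(w)$. Wherever $\chi>0$, the vector $u_{B,\xi}$ is positive, so its only maximizer over $K_0$ is $Pr_0$. Hence $p_0=BAr$. This proves the third claim, and it shows that $x_0=r\propto Pr_0$.

*Step 2: movement within the phase.* The function $\chi$ is $1$-Lipschitz and has compact support. Gaussian integration by parts gives
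$$p_t=\mathbb E\big[F_t(\xi)\,(\chi\xi-\nabla\chi)\big].$$
The definition of $\chi$ ensures that $|\langle c_w,\chi\xi-\nabla\chi\rangle|\le(L+1)|c_w|$ almost everywhere. Since $F_{t-1}\ge F_t$, it follows that for $t>s$,
$$|x_t(w)-x_{t-1}(w)|\le2(L+1)\,r(w)\,\big(G_{t-1}(B)-G_t(B)\big).\tag{9}$$
By (8), $|x_s(w)-r(w)|\le r(w)/4$. By Inequality 9 and the stopping condition, $x_t(w)$ moves by at most a further $r(w)/4$ during the phase. Therefore
$$\tfrac12\delta\zeta_s\le\tfrac12r\le x_t\le\tfrac32r\le3\zeta_s.$$
This gives positivity and $D(x_t,\zeta_s)\le\ln(6/\delta)$. Combined with Inequality 9, it also gives
$$D(x_{t-1},x_t)\le2\max_w\frac{|x_t(w)-x_{t-1}(w)|}{r(w)/2}\le8(L+1)\big(G_{t-1}(B)-G_t(B)\big).$$

*Step 3: agreement with the evidence.* Let $t\ge1$. Wherever $\chi>0$, the vector $u_{B,\xi}$ is positive, so by Theorem 4.1 its maximizers lie in $K_t\cap C_t$. This set is compact and convex, and it contains $0$. Hence $\chi\nabla F_t$ lies in $BA(K_t\cap C_t)$ almost everywhere, and $p_t=BAy$ for some $y\in C_t$.

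By Equation 3, $BAx_t=p_t$, so $Ax_t=Ay$. The first feature is constant, so $x_t$ and $y$ have the same total weight. Their normalizations thus have the same expectations. As the evidence is about $\phi$, we conclude that $x_t\in C_t$. Lemma A.3 is proved.

We now add up the changes. A phase that runs from $s$ to $t$ has internal change at most
$$8(L+1)\big(G_s(B)-G_t(B)\big)\le8(L+1)(g_s-g_t).$$
By Lemma A.2, the internal changes of all phases total at most $8L(L+1)m\,\mathrm{OPT}$.

Suppose that consecutive phases start at $s$ and $s'$, and that $B$ belongs to the first. Then
$$g_{s'}\le G_{s'}(B)<g_s-\frac1{8(L+1)}.$$
The number of transitions between phases is therefore also at most $8L(L+1)m\,\mathrm{OPT}$. By Lemma A.3 and the triangle inequality, this transition costs at most
$$2\ln(6/\delta)+D(\zeta_s,\zeta_{s'}).$$
By Lemma A.2, the terms $D(\zeta_s,\zeta_{s'})$ sum to at most $m\,\mathrm{OPT}$.

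These contributions add up to the factor in Equation 4. Since $L^2$ and $\ln(6/\delta)$ are both $O(\log N)$, that factor is $O(m\log^2N)$. □

**Proof of Corollary 5.1** The $k$ events partition the worlds into $N'\le\min\{2^k,N\}$ nonempty cells. If $N'=1$, no revision is needed. Otherwise, treat the cells as worlds. As features, take the constant $1$ and enough indicators of the events to form a basis for the span of all these functions. Then $m\le k+1$.

Apply Theorem 5.1 to the marginal of $Pr_0$ on the cells, obtaining distributions $q_t$. For $w$ in a cell $\gamma$, put
$$Pr_t(w)=Pr_0(w)\,\frac{q_t(\gamma)}{Pr_0(\gamma)}.$$
Then $Pr_t\in S_t$ and $D(Pr_{t-1},Pr_t)=D(q_{t-1},q_t)$. A ratio of cell probabilities lies between the extreme ratios of world probabilities, so passing to cells does not increase OPT. This gives a factor $R=O(k\min\{k,\log N\}^2)$.

If the events are not known in advance, we restart whenever new ones are mentioned. We run the rule for the enlarged family from $Pr_0$ through the whole history, and follow it from the current time onwards. There are at most $k+1$ runs, and each traces a path from $Pr_0$ of length at most $R\cdot\mathrm{OPT}$. Bounding each switch by a detour through $Pr_0$ shows that the total change is at most $2(k+1)R\cdot\mathrm{OPT}=O(k^4)\,\mathrm{OPT}$. □
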